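# Compact Weakly Convex Boolean Functions Require a Quadratic Exponent under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stadtländer, Horváth and Wrobel showed that finding a consistent weakly convex hypothesis with the fewest blocks is NP-hard, and proposed a heuristic that is often nearly optimal on Boolean data. We determine what a guarantee of compactness costs in the Hamming space, for every fixed distance threshold $\theta\ge2$. Suppose that a sample of size $N$ admits a consistent hypothesis with $k$ blocks. Such a hypothesis can be found in time $N^{O(k^2)}$, and under the Exponential Time Hypothesis (ETH) the quadratic exponent is optimal, even with a single negative example. Approximation helps little: under ETH, time $f(k)N^{O(k^\alpha)}$ does not suffice to guarantee $2^{k^\gamma}$ blocks, for any computable $f$ and any $\alpha,\gamma>0$ with $\alpha+8\gamma<2$. The exponent does fall eventually. We give an $N^{O(k)}$-time algorithm whose number of blocks is at most doubly exponential in $k$, and show that under ETH a sublinear exponent cannot guarantee any computable bound in $k$.

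**Keywords:** consistent hypothesis finding · weak convexity · Boolean functions · parameterized complexity · hardness of approximation

## 1 Introduction

A weakly convex Boolean function is a union of subcubes, called *blocks*, whose pairwise Hamming distances exceed a threshold $\theta\geq 2$ [9]. For these functions the *consistent hypothesis finding* (CHF) problem is easy: compute the weakly convex hull of the positive examples and check that it contains no negative one [9, 18]. The hull may, however, have a separate block for each example, and then it does not generalize.

Stadtländer, Horváth and Wrobel [19] therefore ask for a consistent hypothesis with as few blocks as possible. They prove this problem NP-hard, using grid graphs, and introduce a polynomial-time heuristic, the Local Convexification Method (LCM). On Boolean targets with four or five blocks, LCM is usually close to optimal. This leaves open what can be *guaranteed* when the target has a small number $k$ of blocks.

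For fixed $k$ the problem is polynomial, since guessing one separating coordinate for each pair of blocks determines the hypothesis. The exponent of this algorithm is about $k^2/2$. Each guess has to fit with many others, so one might expect dynamic programming to lower the exponent. We show that under ETH it cannot be lowered by more than a constant factor, and that a polynomially smaller exponent requires giving up almost all compactness.

The table summarizes the results for samples of size $N$ and any fixed $\theta\ge2$. The upper bounds are unconditional.

| Blocks allowed in the output | Achievable exponent of $N$ | Impossible under ETH | Theorems |
|---|---|---|---|
| $k$ | $\binom k2+O(1)$ | $ck^2$, for some $c>0$ and all large $k$ | 1 |
| $2^{k^\gamma}$, $0<\gamma<1/4$, $k$ large | $\binom k2+O(1)$ | $O(k^{\alpha})$, for $\alpha<2-8\gamma$ | 1, 2 |
| any computable $g(k)\ge 2^{2^{k^2}}$ | $O(k)$ | $o(k)$ | 3, 4 |

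In particular, guaranteeing polynomially many blocks requires exponent $k^{2-o(1)}$ under ETH. Moreover, under ETH no polynomial-time refinement of LCM can bound its number of blocks by a computable function of the optimum.

The lower bounds use a property that distinguishes weakly convex functions from ordinary DNFs. Adjacent positive examples always belong to the same block, so a few examples can force a large subcube to remain uncut. With such subcubes we make the coordinate separating two blocks record a partial solution of a constraint satisfaction problem. The $k$ blocks then store $\binom k2$ partial solutions, and weak convexity forces these to agree.

Section 2 fixes the notation. Section 3 describes the encoding shared by all the lower bounds, and Section 4 derives the quadratic and nearly quadratic bounds from it. Section 5 treats the linear exponent, and Section 6 concludes.

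### 1.1 Related Work

Weakly convex Boolean functions are due to Ekin, Hammer and Kogan [8, 9], and their extension to metric spaces to [18]. The algorithms in [9, 18] optimize only over hulls of the positive examples. The closest earlier result is the NP-hardness theorem in [19, Theorem 3], which does not address the Hamming space, approximation, or the dependence on $k$. Without separation, finding a consistent $k$-term DNF is NP-hard already for $k=2$ [17], even if any constant number of terms is allowed in the output [1]. These results cannot carry over to our problem, which is polynomial for fixed $k$.

The idea of letting $k$ objects carry about $k^2$ choices appears, for example, in a nearly quadratic lower bound on the exponent for Steiner networks [7]. Satisfiability by short lists is studied in [4, 12]. Distributing constraints among random subsets and testing all pairs of subsets for agreement is the approach of Dinur and Manurangsi [6], developed further in [15]. Our Lemma 5 is a result of this type, adapted to subsets indexed by pairs of blocks. We also use the powering construction of [2], dependent random choice [10], and the hardness results of [11, 14].

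## 2 Preliminaries

Let $\mathbf B_d=\{0,1\}^d$ carry the Hamming distance, and let $\theta\ge2$ be an integer. A *subcube* is a nonempty set obtained by fixing some coordinates. The distance between two subcubes is the number of coordinates that they fix to opposite values. We call them *far* if this number exceeds $\theta$. A *separated system* is a family of pairwise far subcubes, called its *blocks*.

The $\theta$-convex subsets of $\mathbf B_d$ are exactly the unions of separated systems [8, 9]. Likewise, the blocks of a $\theta$-LC block system of [19] form a separated system, and every separated system becomes a $\theta$-LC block system when all local thresholds are set to $\theta$. Our results therefore apply to both hypothesis classes. The Boolean setting of [19] corresponds to $\theta=2$.

A *sample* is a pair $E=(E^+,E^-)$ of subsets of $\mathbf B_d$ with $E^+\neq\emptyset$. Its size is $N=d(|E^+|+|E^-|)$, which we assume to be at least 2. A system is *consistent* if its union contains $E^+$ and avoids $E^-$. We write $\mathrm{opt}_\theta(E)$ for the least number of blocks in a consistent separated system, or $\infty$ if there is none.

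**Problem 1 ($g$-Compact CHF Problem).** *Given* $E$ and $k$ with $\mathrm{opt}_\theta(E)\le k$, *find* a consistent separated system with at most $g(k)$ blocks.

A proposed solution can be checked in polynomial time. Hence an algorithm for Problem 1, run with a time limit, distinguishes $\mathrm{opt}_\theta(E)\le k$ from $\mathrm{opt}_\theta(E)>g(k)$.

A *constraint satisfaction problem* (CSP) has variables over an alphabet $\Sigma$ and $M$ constraints, each on at most three variables. It is *binary* if each constraint involves two variables. We assume that every variable occurs in a constraint. The *degree* is the largest number of constraints containing one variable.

ETH asserts that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$. We use three known consequences.

**Fact 1 ([13]).** *Under ETH there are $\delta>0$ and $\Delta$ such that 3-SAT with $M$ clauses and degree at most $\Delta$ cannot be solved in time $O(2^{\delta M})$.*

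**Fact 2 ([11, Theorems 1.2 and 4.1]; see also [3]).** *Under ETH there are $\eta\in(0,1)$ and $\Delta$ with the following property. For every $\delta\in(0,1)$ and computable $f$, no algorithm running in time $f(M)|\Sigma|^{O(M^{1-\delta})}$ distinguishes satisfiable binary CSPs of degree at most $\Delta$ from those in which every assignment violates at least $\eta M$ constraints.*

The published statement concerns CSPs with linearly many constraints. The degree bound follows by the standard expander replacement [5], which preserves the alphabet and satisfiability and changes $M$ and $\eta$ by constant factors.

**Fact 3 ([14]).** *Under ETH, for all computable $f$ and $g$, no algorithm running in time $f(\kappa)n^{o(\kappa)}$ finds a dominating set of size at most $g(\kappa)$ in every $n$-vertex graph that has one of size $\kappa$.*

We also need a small family of functions that looks random on small sets. The construction is that of [2].

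**Lemma 1.** *Given a nonempty finite set $\Lambda$ and an integer $L\ge1$, one can construct in time $\mathrm{poly}(|\Lambda|,2^L)$ a multiset $\mathcal P$ of functions $\Lambda\to\{0,1\}$ such that, for every $A\subseteq\Lambda$ and $\pi:A\to\{0,1\}$,*

*(i) if $|A|\le L+1$, some member of $\mathcal P$ extends $\pi$;*

*(ii) if $|A|=L+1$, at most a $2^{-L}$ fraction of $\mathcal P$ extends $\pi$.*

*Proof.* Let $\Lambda=\{0,\dots,n-1\}$, and let $r$ be least with $2^r\ge n4^{L+1}$. For all $x,y\in\mathbb F_{2^r}$, include the function $a\mapsto\langle x^a,y\rangle$, where field elements are viewed as vectors over $\mathbb F_2$.

Let $|A|\le L+1$. The vectors $x^a$ with $a\in A$ are dependent only if $x$ is a root of one of fewer than $2^{L+1}$ nonzero polynomials of degree less than $n$. This holds for at most a $2^{-L-1}$ fraction of all $x$. For every other $x$, exactly a $2^{-|A|}$ fraction of all $y$ gives an extension of $\pi$. Both claims follow. □

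## 3 Label Systems and Their Encoding as Samples

Throughout, a *pair* is a two-element subset of $\{1,\dots,k\}$, and $k\ge3$.

**Definition 1 (Label Systems).** *A label system of order $k$ consists of sets of variables $V_1,\dots,V_k$ and, for each pair $e=\{i,j\}$, a nonempty set $\Lambda_e$ of assignments to $V_e=V_i\cap V_j$. These assignments are called* labels. *Labels $a\in\Lambda_e$ and $b\in\Lambda_{e'}$ are* compatible *if they agree on $V_e\cap V_{e'}$.*

*A* solution *is a choice of pairwise compatible labels $a_e\in\Lambda_e$. An* $L$-list solution *is a choice of nonempty sets $S_e\subseteq\Lambda_e$ of size at most $L$ such that, for all $e\ne e'$, some label in $S_e$ is compatible with some label in $S_{e'}$.*

The definition has the following consequence. If $i\in e$, $l\in e'$ and $i\neq l$, then $V_e\cap V_{e'}\subseteq V_{\{i,l\}}$. Therefore,

$$a\in\Lambda_e\text{ and }b\in\Lambda_{e'}\text{ are compatible if both are compatible with some }c\in\Lambda_{\{i,l\}}.\tag{1}$$

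**Proposition 1.** *Given a label system of order $k$ and integers $\theta\ge2$ and $L\ge1$, one can construct a sample $E$ with one negative example, in time polynomial in $\theta$, $2^L$ and the size of the system, such that*

*(i) if the system has a solution, then $\mathrm{opt}_\theta(E)\le k$;*

*(ii) if $\mathrm{opt}_\theta(E)\le k$, then the system has a solution;*

*(iii) if $\mathrm{opt}_\theta(E)<2^L$, then the system has an $L$-list solution.*

We first describe the sample.

*Coordinates.* For each pair $e$ and label $a\in\Lambda_e$ there is a *position* $(e,a)$, consisting of $\theta+1$ coordinates. We name the two values of these coordinates by the two elements of $e$. A subcube is *regular* if at each position it either fixes all coordinates to one value or leaves all of them free. Two regular subcubes *conflict* if they fix some position to different values. If they conflict they are far, and otherwise they intersect.

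*Atoms.* The *anchor* $K_i$ fixes every position $(e,a)$ with $i\in e$ to $i$ and leaves the other positions free. For a pair $e$ and a function $p:\Lambda_e\to e$, define the regular subcube $Q(e,p)$ as follows.

- Each position $(e,a)$ is fixed to $p(a)$.
- If $e\cap e'=\{i\}$, the position $(e',b)$ is fixed to $i$ provided that $p(a)=i$ for some $a\in\Lambda_e$ compatible with $b$.
- All remaining positions are free.

Let $\mathcal P_e$ be the family of Lemma 1 for $\Lambda_e$ and $L$, with values in $e$. For $p\in\mathcal P_e$, $e=\{i,j\}$ and a position $(e',b)$ with $e\cap e'=\{i\}$, let $p[e',b]$ equal $j$ on the labels compatible with $b$ and agree with $p$ elsewhere. By construction,

$$Q(e,p[e',b])\text{ leaves the position }(e',b)\text{ free}.\tag{2}$$

The *atoms* are the anchors and all the subcubes $Q(e,p)$ and $Q(e,p[e',b])$ with $p\in\mathcal P_e$.

*Examples.* For each atom, put into $E^+$ one of its points and all neighbors of that point within the atom. The negative example is a regular point $z$. It gives the value $i+1$ to all positions of the pair $\{i,i+1\}$, with indices read cyclically modulo $k$, and it is arbitrary elsewhere. The whole construction takes the time stated in Proposition 1.

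*Example 1.* Let $k=3$ and $V_1=V_2=V_3=\{x\}$, and let each pair have the labels $a$ and $b$, two values of $x$. List the positions by the pairs $\{1,2\},\{1,3\},\{2,3\}$, with $a$ before $b$. For $p(a)=1$ and $p(b)=2$,
$$Q(\{1,2\},p)=(1,2\mid 1,*\mid *,2).$$
In the proof below, the solution $x=a$ covers this subcube by the block $B_1=(1,*\mid1,*\mid*,*)$. The solution $x=b$ covers it by $B_2=(*,2\mid*,*\mid*,2)$. □

The next lemma is the step that uses weak convexity.

**Lemma 2.** *By shrinking and deleting blocks, every consistent separated system can be turned in polynomial time into one in which*

*(i) every atom is contained in a block;*

*(ii) every block is regular and fixes at least one position;*

*(iii) a block contains every atom with which it does not conflict.*

*Proof.* The examples generating an atom are within distance $2\le\theta$ of one another, so they lie in one block. That block is a subcube and hence contains the atom.

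Delete the blocks that contain no atom, and replace each remaining block by the smallest subcube containing its atoms. This subcube is regular, and it fixes a position because it excludes $z$. Finally, an atom that does not conflict with a block $G$ intersects $G$. Since blocks are disjoint, the block containing that atom is $G$. □

*Proof of Proposition 1.* (i) Given a solution $(a_e)$, let $B_i$ fix $(e,a_e)$ to $i$ for every $e\ni i$ and leave all other positions free. These $k$ subcubes conflict pairwise, and each excludes $z$. We have $K_i\subseteq B_i$. For any $p:\Lambda_e\to e$ and $i=p(a_e)$, we also have $Q(e,p)\subseteq B_i$, because $a_e$ is compatible with every $a_{e'}$. Thus $\{B_1,\dots,B_k\}$ is consistent.

(ii) Take a system with at most $k$ blocks as in Lemma 2. A block containing $K_i$ fixes at least one position and uses only the value $i$. Hence the anchors lie in distinct blocks $G_1,\dots,G_k$, and there are no other blocks. For $e=\{i,j\}$, the blocks $G_i$ and $G_j$ conflict at some position, necessarily of the form $(e,a_e)$. We show that the labels $a_e$ form a solution.

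Let $e=\{i,j\}$ and $e'=\{i,l\}$ be distinct, and suppose that $a_e$ is incompatible with $b=a_{e'}$. Choose $p\in\mathcal P_e$ with $p(a_e)=i$, and consider the atom $Q=Q(e,p[e',b])$. It uses only the values $i$ and $j$, so it can lie only in $G_i$ or $G_j$. It does not lie in $G_j$, since it fixes $(e,a_e)$ to $i$. By (2) it does not lie in $G_i$ either, which is a contradiction. So the labels of intersecting pairs are compatible. For disjoint pairs, compatibility now follows from (1).

(iii) Take a system with fewer than $2^L$ blocks as in Lemma 2. For each pair $e$, choose a block $G_e$ that contains $Q(e,p)$ for more than a $2^{-L}$ fraction of the $p\in\mathcal P_e$. Let
$$S_e=\{a\in\Lambda_e: G_e\text{ fixes }(e,a)\}.$$
All these functions $p$ agree on $S_e$, so $|S_e|\le L$ by Lemma 1(ii).

*Claim. If $G_e$ fixes $(e',b)$ to $i$, then $i\in e$ and some label in $S_e$ is compatible with $b$.*

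This is immediate if $e'=e$. Otherwise choose $p\in\mathcal P_e$ with $Q(e,p)\subseteq G_e$. This atom also fixes $(e',b)$ to $i$, so $e\cap e'=\{i\}$.

Suppose that no label in $S_e$ is compatible with $b$, and let $Q=Q(e,p[e',b])$. Then $p[e',b]$ agrees with $p$ on $S_e$, so $Q$ and $G_e$ do not conflict at a position of $e$. At a position of any other pair $e''$, both can use only a value in $e\cap e''$, and this set has at most one element. Hence they do not conflict at all, and Lemma 2(iii) gives $Q\subseteq G_e$. This contradicts (2) and proves the claim.

Since $G_e$ fixes some position, the claim shows that $S_e\ne\emptyset$. Now let $e\ne e'$. If $G_e=G_{e'}$, apply the claim to $(e',b)$ for any $b\in S_{e'}$. If $G_e\ne G_{e'}$, the two blocks fix some position $(\{i,l\},c)$ to different values $i$ and $l$, respectively. By the claim, $i\in e$, $l\in e'$, and both $S_e$ and $S_{e'}$ contain a label compatible with $c$. These two labels are compatible by (1). □

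## 4 The Quadratic Exponent

We now turn a CSP $\Phi$ with $M$ constraints and degree at most $\Delta$ into a label system. A *placement of length $m$* assigns a sequence of $m$ pairs to each constraint. Let $V_i$ consist of the variables of all constraints whose sequence includes a pair containing $i$. Let $\Lambda_e$ consist of the assignments to $V_e$ that satisfy every constraint whose sequence includes $e$. Note that the variables of such a constraint all belong to $V_e$.

If some $\Lambda_e$ is empty, then $\Phi$ is unsatisfiable and our reductions reject at once. Otherwise the label system has a solution if and only if $\Phi$ is satisfiable. Indeed, a satisfying assignment restricts to a solution, and the labels of a solution combine into a satisfying assignment.

The *width* of a placement is $w=\max_e|V_e|$, so that $|\Lambda_e|\le|\Sigma|^w$. In a *random placement*, all entries are independent uniform pairs.

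**Lemma 3.** *In a random placement of length $m$, every pair $e$ satisfies*
$$\mathbb E|V_e|\le 12m^2\Delta^2M/k^2\qquad\text{and}\qquad\mathrm{Var}\,|V_e|\le9\Delta M.$$

*Proof.* Let $e=\{i,j\}$. The constraints containing a variable $x$ have $u\le m\Delta$ entries in total. For $x$ to lie in $V_e$, either one of these entries equals $e$, or one contains $i$ and another contains $j$. This has probability at most $4u/k^2+u(u-1)(2/k)^2=4u^2/k^2$.

There are at most $3M$ variables, which gives the first bound. The events $x\in V_e$ and $y\in V_e$ are independent unless $x$ and $y$ share a constraint. For each $x$ there are at most $3\Delta$ such $y$, which gives the second. □

### 4.1 Block-Minimum Hypotheses

**Theorem 1.** *(i) For all $\theta\ge2$ and $k\ge1$, one can find a consistent separated system with at most $k$ blocks, or report that none exists, in time $(2d)^{\binom k2}\mathrm{poly}(N,k)$.*

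*(ii) Under ETH there is $c>0$ such that, for every fixed $\theta\ge2$ and every sufficiently large fixed $k$, no $O(N^{ck^2})$-time algorithm decides whether $\mathrm{opt}_\theta(E)\le k$. This holds even if $|E^-|=1$.*

*Proof.* (i) Suppose that $B_1,\dots,B_u$ with $u\le k$ form a consistent separated system in which every block contains a positive example. For $i<j$, choose a literal $\ell_{ij}$ that is true on $B_i$ and false on $B_j$, and let $\ell_{ji}$ be its negation. The positive examples satisfying $\bigwedge_{j\ne i}\ell_{ij}$ are exactly those in $B_i$. The smallest subcubes containing these $u$ sets again form a consistent separated system. It therefore suffices to try every $u\le k$ and every choice of literals, and to test the resulting subcubes.

(ii) Let $\delta$ and $\Delta$ be as in Fact 1, and let $\Phi$ be a formula of the kind described there. For a random placement of length 1, put
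$$\Psi=\sum_e\bigl(|V_e|-\mathbb E|V_e|\bigr)^2.$$
Lemma 3 gives $\mathbb E\Psi\le9\Delta k^2M$. When expanded, $\Psi$ has polynomially many terms, each depending on at most $2\Delta$ entries. The method of conditional expectations therefore finds, in polynomial time, a placement with $\Psi\le 9\Delta k^2M$. For large $M$, its width is at most
$$12\Delta^2M/k^2+3k\sqrt{\Delta M}\le13\Delta^2M/k^2.$$

Apply Proposition 1 with $L=1$. Then $\mathrm{opt}_\theta(E)\le k$ if and only if $\Phi$ is satisfiable. For large $M$, both $N$ and the construction time are at most $2^{CM/k^2}$, where $C$ depends only on $\Delta$. Put $c=\delta/C$. If $k^2\ge C/\delta$, an $O(N^{ck^2})$-time algorithm would decide $\Phi$ in time $O(2^{\delta M})$, contrary to Fact 1. □

### 4.2 Hypotheses with Subexponentially Many Blocks

To use part (iii) of Proposition 1, we need a placement for which even a list solution yields a good assignment. We begin with a standard instance of dependent random choice [10]. The *density* of a relation $H$ on an $n$-element set is $|H|/n^2$. Loops are allowed.

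**Lemma 4.** *Let $H$ be a symmetric relation of density at least $\rho>0$ on an $n$-element set, and let $\beta>0$. There is a subset $U$ with $|U|\ge\rho n/2$ such that, for all but a $\beta$ fraction of $(u,v)\in U^2$, the elements $u$ and $v$ have at least $\beta\rho^2n/2$ common neighbors.*

*Proof.* Let $U$ be the neighborhood of a uniformly random element. Let $b$ count the $(u,v)\in U^2$ with fewer than $\beta\rho^2n/2$ common neighbors. Then $\mathbb E|U|^2\ge\rho^2n^2$ and $\mathbb Eb\le\beta\rho^2n^2/2$. So some outcome has $|U|^2-b/\beta\ge\rho^2n^2/2$, and this $U$ has both properties. □

**Lemma 5.** *Fix $\Delta$ and $\eta\in(0,1)$. Let $k$ be sufficiently large, let $1\le L\le k$, and let $\Phi$ be a binary CSP of degree at most $\Delta$ with $M\ge k^7$ constraints. There is a placement of width $O(L^8M/k^2)$ such that, if its label system has an $L$-list solution, then some assignment violates fewer than $\eta M$ constraints of $\Phi$. The placement can be computed from the constraint graph, in time bounded by a computable function of $M$.*

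*Proof.* Put
$$\rho=L^{-2},\qquad\beta=\frac{\eta}{12\Delta},\qquad s=\left\lceil\frac{2\ln(1/\beta)}{\beta\rho^2}\right\rceil=O(L^4),$$
and take a random placement of length $2s$.

*Good constraints.* For every symmetric relation $H$ of density at least $\rho$ on the set of pairs, fix a set $U_H$ as in Lemma 4. Given $H$, the *representative* $u(c)$ of a constraint $c$ is the earliest of its first $s$ entries that lies in $U_H$, if there is one. Two distinct constraints are *adjacent* if they share a variable. Call $c$ *good for $H$* if

- $c$ and all constraints adjacent to it have representatives, and
- for each adjacent $c'$, one of the last $s$ entries of $c$ is a common neighbor of $u(c)$ and $u(c')$ in $H$.

A given representative is missing with probability at most $(1-\rho/2)^s\le\beta$. Conditioned on their existence, $u(c)$ and $u(c')$ are independent and uniform in $U_H$. They therefore have fewer common neighbors than stated in Lemma 4 with probability at most $\beta$. If they have enough common neighbors, the last $s$ entries of $c$ miss all of them with probability at most $(1-\beta\rho^2/2)^s\le\beta$. At most $2\Delta-2$ constraints are adjacent to $c$. Hence $c$ fails to be good with probability at most $6\Delta\beta=\eta/2$.

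*One placement for all $H$.* Changing the sequence of one constraint changes the number of good constraints by at most $2\Delta$. By the bounded differences inequality [16], the probability that at least $\eta M$ constraints are not good for $H$ is at most $\exp(-\eta^2M/(8\Delta^2))$. There are at most $2^{k^4}$ relations $H$, and $M\ge k^7$. So with probability $1-o(1)$, for every $H$ fewer than $\eta M$ constraints are not good.

By Lemma 3, Chebyshev's inequality and a union bound over the pairs, the width exceeds $(48s^2\Delta^2+1)M/k^2$ with probability at most $9\Delta k^6/M=o(1)$. A placement with both properties therefore exists. The properties depend only on the constraint graph, so exhaustive search finds one.

*Decoding.* Let $(S_e)$ be an $L$-list solution, and choose each $a_e\in S_e$ independently and uniformly. Any two chosen labels are compatible with probability at least $L^{-2}$. Fix a choice for which
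$$H=\{(e,e'):a_e\text{ and }a_{e'}\text{ are compatible}\}$$
has density at least $\rho$.

For each constraint $c$ that is good for $H$, give its variables their values in $a_{u(c)}$. These values satisfy $c$, since $u(c)$ is an entry of $c$. It remains to check that they do not clash. Suppose that distinct good constraints $c$ and $c'$ share a variable $x$. Some entry $e$ of $c$ is a common neighbor of $u(c)$ and $u(c')$. The variable $x$ lies in $V_{u(c)}$, $V_e$ and $V_{u(c')}$, so
$$a_{u(c)}(x)=a_e(x)=a_{u(c')}(x).$$
Thus a single assignment satisfies all good constraints. □

**Theorem 2.** *Assume ETH. Fix $\theta\ge2$ and $\alpha,\gamma>0$ with $\alpha+8\gamma<2$, and let $f$ be computable. No algorithm running in time $f(k)N^{O(k^\alpha)}$ distinguishes $\mathrm{opt}_\theta(E)\le k$ from $\mathrm{opt}_\theta(E)>2^{k^\gamma}$. This holds even if $|E^-|=1$.*

*Proof.* By increasing $\gamma$ slightly, we may assume that it is rational. Let $\Phi$ be an instance of the problem in Fact 2. Instances with bounded $M$ can be solved by exhaustive search, so assume that $M$ is large. Put $k=\lfloor M^{1/7}\rfloor$ and $L=\lceil k^\gamma\rceil+1$. Apply Lemma 5 and then Proposition 1.

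If $\Phi$ is satisfiable, then $\mathrm{opt}_\theta(E)\le k$. If every assignment violates at least $\eta M$ constraints, there is no $L$-list solution, so $\mathrm{opt}_\theta(E)\ge2^L>2^{k^\gamma}$.

Both $N$ and the construction time are at most $f_1(M)|\Sigma|^{O(Mk^{8\gamma-2})}$ for a computable $f_1$. The assumed algorithm would thus distinguish the two cases in time
$$f_2(M)\,|\Sigma|^{O(Mk^{\alpha+8\gamma-2})}=f_2(M)\,|\Sigma|^{O(M^{1-\delta})},$$
where $f_2$ is computable and $\delta=(2-\alpha-8\gamma)/7>0$. This contradicts Fact 2. □

## 5 The Linear Exponent

One might expect Theorem 2 to hold with every function $g(k)$ in place of $2^{k^\gamma}$. We show that it does not.

### 5.1 The Algorithm

The algorithm remembers only one block and fewer than $k$ literals at a time. Subproblems may then be solved in ways that come from different hypotheses. We reconcile them by taking intersections, which is what enlarges the output.

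Fix $E$ and $k$. For each conjunction of at most $k-1$ literals that is satisfied by some positive example, take the smallest subcube containing all positive examples that satisfy it. Call this subcube a *candidate* if it contains no negative example. There are at most $(2d+1)^{k-1}$ candidates. The proof of Theorem 1(i) shows that if $\mathrm{opt}_\theta(E)\le k$, then some consistent separated system consists of at most $k$ candidates.

For a conjunction $T$ and a candidate $B$, let
$$Y(T,B)=\{x\in E^+\setminus B: x\text{ satisfies }T\}.$$
A *completion* of $(T,B)$ is a separated system that covers $Y(T,B)$, avoids $E^-$, and has all its blocks far from $B$.

We fill a table $R[T,B,t]$ in order of increasing $t$, where $0\le t\le k-1$ and $T$ has at most $k-1-t$ literals. Each entry is a completion or FAIL.

**Algorithm 1** (computing $R[T,B,t]$)

1. If $Y(T,B)=\emptyset$, return the empty system. Otherwise, if $t=0$, return FAIL.
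2. For each sequence of literals $\ell_1,\dots,\ell_t$, do the following.
   - Call a candidate $C$ *admissible* if it is far from $B$, some $\ell_j$ is true throughout $C$, and $R[T\wedge\ell_j,C,t-1]\ne$ FAIL for *every* $j$.
   - Search for a decision tree of depth at most $t-1$ such that, at each leaf, all points of $Y(T,B)$ reaching that leaf lie in one admissible candidate. If one is found, go to Step 3.

   If no sequence succeeds, return FAIL.
3. Let $C_1,\dots,C_r$, with $r\le2^{t-1}$, be the candidates at the leaves. For each $q$, fix $j(q)$ such that $\ell_{j(q)}$ is true throughout $C_q$.
4. For each $x\in Y(T,B)$, take the least $q$ with $x\in C_q$. For each $h<q$, let $Z_h$ be the block of $R[T\wedge\ell_{j(q)},C_h,t-1]$ that contains $x$. Form the subcube $C_q\cap Z_1\cap\dots\cap Z_{q-1}$.
5. Return the set of subcubes formed in Step 4.

**Lemma 6.** *Let $\sigma_t=2^{2^{t(t-1)/2}}$.*

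*(i) If $R[T,B,t]\ne$ FAIL, it is a completion of $(T,B)$ with fewer than $\sigma_t$ blocks.*

*(ii) If $(T,B)$ has a completion consisting of at most $t$ candidates, then $R[T,B,t]\ne$ FAIL.*

*Proof.* We use induction on $t$. Both claims are clear when Step 1 returns, so assume that $t\ge1$ and $Y(T,B)\neq\emptyset$.

(i) In Step 4, the point $x$ satisfies $T\wedge\ell_{j(q)}$ and lies outside $C_h$. So $Z_h$ exists by induction, and it is unique because blocks are disjoint. The returned subcubes cover $Y(T,B)$. Each lies in an admissible candidate, so it avoids $E^-$ and is far from $B$.

Consider two distinct returned subcubes. If they were formed with the same index $q$, then for some $h$ they lie in different blocks of $R[T\wedge\ell_{j(q)},C_h,t-1]$, so they are far. If they were formed with indices $h<q$, the first lies in $C_h$ and the second lies in a block $Z_h$ that is far from $C_h$. Hence the system is separated. Since $\sigma_{t-1}\ge2$, its size is at most
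$$\sum_{q=1}^r\sigma_{t-1}^{\,q-1}<\sigma_{t-1}^{\,r}\le\sigma_{t-1}^{\,2^{t-1}}=\sigma_t.$$

(ii) Let the candidates $B_1,\dots,B_u$, with $1\le u\le t$, form a completion. For $j\le u$, choose $\ell_j$ true on $B_j$ and false on $B$. For $j>u$, put $\ell_j=\ell_1$.

Every positive example satisfying $T\wedge\ell_j$ lies outside $B$, and hence in $Y(T,B)$. For all $i$ and $j$, the family $\{B_h:h\ne i\}$ is therefore a completion of $(T\wedge\ell_j,B_i)$ by at most $t-1$ candidates. By induction, every $B_i$ is admissible.

To obtain the decision tree, start with all $u$ blocks. While at least two remain, query a coordinate that two of them fix to opposite values, and discard the one that disagrees with the answer. The block containing the input is never discarded, and after $u-1$ queries only one block remains. So Step 2 succeeds. □

**Theorem 3.** *For every $\theta\ge2$, the $g$-compact CHF problem with $g(k)=2^{2^{k^2}}$ can be solved in time $N^{O(k)}$.*

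*Proof.* Let $\top$ be the empty conjunction. Find a candidate $B$ with $R[\top,B,k-1]\neq$ FAIL. By Lemma 6(ii), any block of a consistent separated system of at most $k$ candidates qualifies. Output $\{B\}\cup R[\top,B,k-1]$. By Lemma 6(i), this is a consistent separated system with at most $\sigma_{k-1}\le g(k)$ blocks.

The table has $(2d+1)^{O(k)}$ entries. Each entry has at most $|E^+|$ blocks, since Step 4 forms one subcube per example. Step 2 tries at most $(2d)^k$ sequences. For each of them, the tree is found by trying every coordinate at the root and recursing on both answers. This takes $(2d)^{O(k)}$ calls, each of which scans the candidates. The total time is $(2d+1)^{O(k)}\mathrm{poly}(N)=N^{O(k)}$. □

### 5.2 Optimality of the Exponent

**Theorem 4.** *Assume ETH, fix $\theta\ge2$, and let $f$ and $g$ be computable with $g(k)\ge k$. The $g$-compact CHF problem cannot be solved in time $f(k)N^{o(k)}$.*

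*Proof.* Consider an $n$-vertex graph with a dominating set of size $\kappa\ge3$. Put $k=\kappa+1$ and $L=g(k)$. Define a label system by $V_j=\{y_j\}$ for $j\le\kappa$ and $V_k=\{y_1,\dots,y_\kappa\}$. The labels of each pair $\{j,k\}$ are the vertices of the graph, and every other pair has only the empty label. Every choice of labels is a solution.

Take the sample of Section 3, and for each vertex $v$ add a regular negative example $z_v$. It gives the position $(\{j,k\},u)$ the value $j$ if $u$ dominates $v$, and the value $k$ otherwise. On the pairs within $\{1,\dots,\kappa\}$, it gives $\{j,j+1\}$ the value $j+1$, with indices read cyclically modulo $\kappa$, and it is arbitrary elsewhere.

Use the vertices of a dominating set as the labels of the pairs $\{j,k\}$, and form $B_1,\dots,B_k$ as in the proof of Proposition 1(i). The cyclic choice excludes $z_v$ from $B_1,\dots,B_\kappa$. Since $v$ is dominated, $z_v$ is also outside $B_k$. Hence $\mathrm{opt}_\theta(E)\le k$.

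Now take any consistent separated system with at most $L$ blocks, and apply Lemma 2. Let $G$ be the block containing $K_k$; it uses only the value $k$. For each other block, choose a position at which it conflicts with $G$. Let $W$ be the set of these positions, so that $|W|<L$.

We claim that $G$ fixes no position outside $W$. Suppose that it fixes $(e,u)\notin W$, where $e=\{j,k\}$. By Lemma 1(i), some $p\in\mathcal P_e$ has $p(u)=j$ and $p(u')=k$ for all $(e,u')\in W$. The atom $Q(e,p)$ leaves each position of $W$ free or fixes it to $k$, so no block other than $G$ contains it. But $G$ does not contain it either, since $p(u)=j$. This contradicts Lemma 2(i).

For every vertex $v$ we have $z_v\notin G$. So $W$ contains a position $(\{j,k\},u)$ such that $u$ dominates $v$. The vertices appearing in $W$ thus form a dominating set of size less than $g(\kappa+1)$. Both $N$ and the construction time are $\mathrm{poly}(n,k,2^{g(k)})$, so the assumed algorithm would contradict Fact 3. □

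## 6 Concluding Remarks

Under ETH, the exponent of the compact CHF problem for weakly convex Boolean functions is $\Theta(k^2)$ for block-minimum hypotheses. It remains $k^{2-o(1)}$ when $2^{k^{o(1)}}$ blocks are allowed, and it is $\Theta(k)$ for every computable allowance of at least $2^{2^{k^2}}$ blocks. These are worst-case bounds. They are compatible with the experiments in [19], but they imply that, under ETH, an explanation of the near-optimality of LCM must use properties of the data beyond the existence of a small target.

We have not located the point at which the exponent becomes linear. Theorem 2 keeps it superlinear for $2^{k^\gamma}$ blocks whenever $\gamma<1/8$, while Theorem 3 uses doubly exponentially many blocks. It is open whether $2^{\mathrm{poly}(k)}$ blocks can be guaranteed in time $N^{O(k)}$.
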